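# Online Allocation with Two-sided Resource Constraints: A Short Proof without Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the online allocation of i.i.d. requests when each resource has both a lower and an upper bound. Zhang et al. showed that an online algorithm can, with probability $1-\varepsilon$, meet every bound and be $\big(1-O(\frac{\varepsilon}{\xi^*-\varepsilon})\big)$ competitive. Here $\xi^*$ is a measure of feasibility, and their ratio is slightly weaker when $\xi^*$ is unknown. Their proof works in stages and estimates the optimal value and $\xi^*$ from sampled linear programs. We prove both guarantees at once, with ratio $1-\varepsilon/\xi^*$, for a deterministic pricing rule that estimates nothing. The proof consists of one convex combination and two potential arguments, each finished by Markov's inequality.

## 1 Introduction

In online resource allocation, requests arrive one at a time, and each must be assigned immediately to a channel that earns revenue and consumes resources. In applications such as guaranteed advertising delivery, a resource has a required minimum consumption as well as a capacity. Rejecting requests protects the capacities but endangers the minimums, so no action is always safe.

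Zhang et al. (2021, Theorems 4.5 and 5.3) proved that both kinds of constraints can be met exactly, at little cost in revenue. We state their main result here, with notation defined in Section 3.

> **Theorem (Zhang et al.).** Let $\varepsilon>0$ and $\tau_1=\frac{\sqrt\varepsilon}{1-\sqrt\varepsilon}$, and suppose that
> $$\gamma_1=\max_k\Big(\frac{\bar a_k}{U_k},\ \frac{\bar a_k}{(1-\varepsilon)T\bar a_k-L_k},\ \frac{\bar w}{W_{\varepsilon+\tau_1}}\Big)=O\Big(\frac{\varepsilon^2}{\ln(K/\varepsilon)}\Big).$$
> Without knowing the request distribution, an online algorithm can, with probability at least $1-\varepsilon$, satisfy all constraints and earn at least
>
> (a) $\big(1-O(\frac{\varepsilon}{\xi^*-\varepsilon})\big)W_0$, if $\xi^*$ is known and $\tau_1+\varepsilon\le\xi^*$;
>
> (b) $\big(1-O(\frac{\varepsilon}{\xi^*-4\sqrt\varepsilon-\varepsilon})\big)W_0$, if $\xi^*$ is unknown and $\tau_1+4\sqrt\varepsilon+\varepsilon\le\xi^*$.

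Their algorithms, $A_1$ for (a) and $A_2$ for (b), treat revenue as one more constraint and so need an accurate target for it. Much of the proof serves this need. The horizon is cut into doubling stages, and a sampled LP is solved for each. Its value is bounded from both sides, using duality and Bernstein's inequality. The error depends on $\xi^*$, so part (b) needs a second estimator and a second duality argument.

We prove the guarantee with a simpler algorithm that has no revenue target. Our contributions are as follows.

1. We analyze a deterministic rule with one parameter. It has no stages, solves no LP, and is given neither $\xi^*$ nor $\gamma_1$. Its work per request is of the same order as the inner loop of $A_1$.
2. We give a short, self-contained proof that uses no LP duality and no concentration theorem.
3. We obtain (a) and (b) together, and need only $\xi^*\ge\varepsilon$ where the original hypotheses force $\xi^*\ge\sqrt\varepsilon$.

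## 2 Related Works

The algorithms of Zhang et al. (2021) extend the potential method of Devanur et al. (2019). We keep two of their devices: measuring a lower bound through the complement $\bar a_k-a_{ijk}$, and mixing an optimal policy with a strictly feasible one. Lemma 3.1 is theirs in substance, and we prove it again. The nearest other result we know is by Gupta and Molinaro (2016), who solve stable packing/covering LPs in random order with approximate feasibility. They also estimate the optimum at doubling times, and they use a regret bound together with martingale and maximal inequalities.

Our decision rule is of a known type. It is the drift-plus-penalty rule (Neely, 2010) with multiplicative weights (see Arora et al., 2012) as the potential, and comparing a greedy step with a fixed randomized policy is the standard way to analyze such rules. Exponential prices go back to Awerbuch et al. (1993). The closest algorithm is the Exponential Pricing of Ghuge et al. (2025), which also leaves its prices unnormalized. They treat upper bounds only, use a rough estimate of the optimum, and bound the expected value. Controlling violations by an exponential potential and a trivial bound on the objective, as in Lemma 4.1, follows Sinha and Vaze (2024).

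High-probability additive bounds are known for related methods. Yu et al. (2017) obtain them from a drift lemma under Slater's condition, in the tradition of Hajek (1982). Our case split between small and large prices has the same origin. Yu et al. (2026) combine exponential potentials with a supermartingale inequality in online convex optimization. Chiefari et al. (2026) handle allocation with an unknown Slater margin by bounding the dual prices, and allow $\widetilde O(\sqrt T)$ violation of the non-budget constraints.

Two steps appear to be new. One is the observation that $\xi^*$ removes the $\ln T$ from the feasibility bound. The other is a concave transform of the potential, which gives a multiplicative high-probability revenue bound without bounding the prices.

## 3 Preliminaries and Assumptions

### 3.1 The Two-sided Allocation Model

There are $K$ resources, a finite set $\mathcal J$ of request types, and a finite set $\mathcal I$ of channels. Serving type $j$ through channel $i$ earns $w_{ij}$ and consumes $a_{ijk}$ of resource $k$. The channel $\perp\in\mathcal I$ rejects the request, and earns and consumes nothing. After $T$ requests, the total consumption of resource $k$ must lie in $[L_k,U_k]$, where $L_k\ge0$.

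**Assumption 1.** The types $j_1,\dots,j_T$ are independent draws from an unknown distribution $(p_j)$.

**Assumption 2.** The algorithm knows $T$, the bounds $L_k,U_k$, and positive numbers $\bar w,\bar a_k$ such that $w_{ij}\in[0,\bar w]$ and $a_{ijk}\in[0,\bar a_k]$. It sees the revenues and consumptions of each request on arrival.

A *policy* $x$ gives each type $j$ a probability distribution $(x_{ij})_i$ on channels. For an array $h=(h_{ij})$, write $\mathbb E_x[h]=\sum_{i,j}p_jx_{ij}h_{ij}$. The expected problem $E(\beta)$ is

$$W_\beta=\max_x\big\{T\,\mathbb E_x[w]\ :\ L_k+\beta T\bar a_k\le T\,\mathbb E_x[a_k]\le U_k\ \text{ for all }k\big\}.$$

The benchmark is $W_0$. The *measure of feasibility* $\xi^*$ is the largest $\beta$ for which $E(\beta)$ is feasible.

**Assumption 3.** $\xi^*>0$.

The relative size of one request is measured by

$$\gamma=\max_k\Big(\frac{\bar a_k}{U_k},\ \frac{\bar a_k}{T\bar a_k-L_k},\ \frac{\bar w}{W_0}\Big).$$

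### 3.2 Budgets and Slack

Rescale so that $\bar w=\bar a_k=1$. Replace each resource $k$ by two *rows* $r$, with costs $c_{ijr}\in[0,1]$ and budgets $B_r$ given by

$$(c_{ijr},B_r)=\big(a_{ijk},\ \min(U_k,T)\big)\qquad\text{and}\qquad(c_{ijr},B_r)=\big(1-a_{ijk},\ T-L_k\big).$$

An allocation meets the two-sided constraints exactly when the total cost in each of the $2K$ rows is at most its budget.

Let $B=\min_rB_r$. Feasibility of $E(\xi^*)$ gives $L_k+\xi^*T\le\min(U_k,T)$. Together with $L_k\ge0$ and the definition of $\gamma$, this yields

$$\xi^*T\le B\le B_r\le T,\qquad B\ge1/\gamma,\qquad W_0\ge1/\gamma. \tag{1}$$

In particular, $\xi^*\le1$.

**Lemma 3.1.** *For each $\sigma\in[0,\xi^*/2]$ there is a policy, whose expectation we denote by $\mathbb E_\sigma$, such that*

$$\mathbb E_\sigma[c_r]\le(1-\sigma)\frac{B_r}{T}\quad\text{for all }r,\qquad \mathbb E_\sigma[w]\ge\Big(1-\frac{2\sigma}{\xi^*}\Big)\frac{W_0}{T}.$$

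*Proof.* Let $y$ follow a feasible policy of $E(\xi^*)$ with probability $1/(1+\xi^*)$, and reject otherwise. Since $T-\frac{L_k+\xi^*T}{1+\xi^*}=\frac{T-L_k}{1+\xi^*}$, rows of both kinds satisfy

$$T\,\mathbb E_y[c_r]\le\frac{B_r}{1+\xi^*}\le\Big(1-\frac{\xi^*}2\Big)B_r.$$

Now follow $y$ with probability $2\sigma/\xi^*$, and an optimal policy of $E(0)$ otherwise. ∎

These policies appear only in the analysis.

## 4 A Competitive Algorithm for Two-sided Constraints

The algorithm keeps a weight $\phi_r$ for each row and uses $\eta\phi_r$ as its price. The weight rises when a request costs more than a slightly reduced share of the budget, and falls when it costs less.

> **Algorithm 1**
>
> **Input:** step size $\eta$.
>
> 1. Set $\phi_r^0=1$ for every row $r$, and write $g_{ijr}=c_{ijr}-(1-3\eta)B_r/T$.
> 2. For $t=1,\dots,T$:
>    - Serve $j_t$ through a channel $i_t$ that maximizes $\ w_{ij_t}-\eta\sum_r\phi_r^{t-1}g_{ij_tr}$.
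>    - Set $\phi_r^t=\phi_r^{t-1}(1+\eta g_{i_tj_tr})$ for every $r$.

Throughout this section we assume

$$0<\eta\le\frac{\xi^*}{30},\qquad \gamma\le\frac{\eta^2}{12\ln(K/\eta)}. \tag{2}$$

Each $g_{ijr}$ is a difference of two numbers in $[0,1]$. Hence the weights stay positive, and

$$|g_{ijr}|\le1,\qquad g_{ijr}^2\le c_{ijr}+B_r/T. \tag{3}$$

Let $\Phi_t=\sum_r\phi_r^t$ be the total weight, $Y_t=w_{i_tj_t}$ the revenue of step $t$, and $R_t=Y_1+\dots+Y_t$. The choice of $i_t$ says precisely that

$$\Phi_t-\Phi_{t-1}-Y_t\ \le\ \eta\sum_r\phi_r^{t-1}g_{ij_tr}-w_{ij_t}\qquad\text{for every channel }i. \tag{4}$$

***High-level Overview:***

1. The type $j_t$ is independent of the past. We may therefore average (4) under any policy from Lemma 3.1, and may choose $\sigma$ after seeing the past.
2. For feasibility, averaging gives $\mathbb E[\Phi_T]\le2K+T$, whereas an exceeded budget forces $\Phi_T\ge e^{\eta^2B}$. The term $T$ is harmless because $T\le B/\xi^*$.
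3. For revenue, the obstacle is that the increments of $\Phi_t$ grow with $\Phi_t$. We pass $\Phi_t$ through a function that is linear up to a threshold and logarithmic beyond it. Inequality (4) survives this change because revenue is nonnegative. Below the threshold we compare with a nearly optimal policy, and above it with a policy of large slack. The threshold depends on $W_0$ and $\xi^*$, but the algorithm never uses it.

**Lemma 4.1 (Feasibility).** *Under (2), Algorithm 1 exceeds some budget with probability at most $2\eta^3$.*

The proof is in Appendix A.

**Lemma 4.2 (Revenue).** *Under (2), $R_T<(1-16\eta/\xi^*)W_0$ with probability at most $6\eta^3$.*

The proof is in Appendix B. Since $8\eta^3\le\eta^2$, a union bound gives the main theorem.

**Theorem 4.3.** *Under Assumptions 1–3 and condition (2), with probability at least $1-\eta^2$, Algorithm 1 satisfies every lower and upper bound and earns at least $(1-16\eta/\xi^*)W_0$.*

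## 5 With Known or Unknown Measure of Feasibility

Algorithm 1 does not use $\xi^*$, so one statement covers both cases. Setting $\eta=\varepsilon/30$ in Theorem 4.3 gives the following.

**Corollary 5.1.** *Under Assumptions 1–3, let $0<\varepsilon\le\xi^*$ and $\gamma\le\frac{\varepsilon^2}{10800\ln(30K/\varepsilon)}$. With probability at least $1-\varepsilon$, Algorithm 1 with $\eta=\varepsilon/30$ satisfies all constraints and earns at least $(1-\varepsilon/\xi^*)W_0$.*

This implies the theorem in Section 1. In both (a) and (b) we have $\tau_1+\varepsilon\le\xi^*\le1$. Thus $\varepsilon\le\xi^*$ and $\varepsilon\le1/4$, so $\ln(30K/\varepsilon)\le4\ln(K/\varepsilon)$. Also $\gamma\le\gamma_1$, by termwise comparison and $W_{\varepsilon+\tau_1}\le W_0$. The corollary therefore applies when $\gamma_1\le c\,\varepsilon^2/\ln(K/\varepsilon)$, with the absolute constant $c=1/43200$. Its loss $\varepsilon/\xi^*$ is smaller than both $\frac{\varepsilon}{\xi^*-\varepsilon}$ and $\frac{\varepsilon}{\xi^*-4\sqrt\varepsilon-\varepsilon}$.

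**Remark:**

1. As in the original proof, the hypothesis $\gamma_1=O(\cdot)$ was read with a sufficiently small constant. Any constant $C\ge1$ also works once $\varepsilon\le1/(10800\,C)$. If $\gamma_1\le C\varepsilon^2/\ln(K/\varepsilon)$, take $\eta=\sqrt{12C}\,\varepsilon$. Then $\eta\ge\varepsilon$ and $30\eta\le\sqrt\varepsilon\le\xi^*$, so (2) holds. The ratio is $1-O(\varepsilon/\xi^*)$, and the failure probability is at most $\eta^2\le\varepsilon$.
2. Zhang et al. state their guarantees for the algorithms $A_1$ and $A_2$. We have proved them for Algorithm 1, which replaces both, and we make no new claim about $A_1$ or $A_2$ themselves.

## 6 Conclusion

Two-sided constraints can be met exactly, with nearly optimal revenue and high probability, by a single pass of multiplicative price updates. The optimal value and the measure of feasibility are needed only to tune the analysis. The stages, sampled linear programs and duality arguments that were used to learn them can therefore be dropped.

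## Appendix A: Proof of Lemma 4.1

The policy with $\sigma=3\eta$ has $\mathbb E_\sigma[g_r]\le0$ for every $r$. Averaging (4) under it gives $\mathbb E[\Phi_t-\Phi_{t-1}]\le\mathbb E[Y_t]\le1$. Hence

$$\mathbb E[\Phi_T]\le2K+T.$$

Suppose that row $r$ ends with total cost $S>B_r$. By (3) and the inequality $\ln(1+v)\ge v-v^2$ for $|v|\le\frac12$,

$$\begin{aligned}\ln\phi_r^T&\ge\eta\big(S-(1-3\eta)B_r\big)-\eta^2(S+B_r)\\&=\eta(1-\eta)(S-B_r)+\eta^2B_r\ \ge\ \eta^2B.\end{aligned}$$

Put $z=\eta^2B$. Any exceeded budget thus forces $\Phi_T\ge e^z$. By (1) and (2), we have $z\ge12\ln(K/\eta)$ and

$$T\le B/\xi^*\le z/\eta^3\le e^{z/2}/\eta^3.$$

Markov's inequality now gives

$$\Pr[\Phi_T\ge e^z]\le(2K+T)e^{-z}\le(2K+\eta^{-3})e^{-z/2}\le(2K+\eta^{-3})(\eta/K)^6\le2\eta^3.\qquad∎$$

## Appendix B: Proof of Lemma 4.2

Let $f(u)=u$ for $0\le u\le1$ and $f(u)=1+\ln u$ for $u\ge1$. This function is nonnegative, increasing and concave, with $f'(u)=\min(1,1/u)$. Set

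$$\theta=\frac{\eta\xi^*}{4\gamma W_0},\qquad V=\Big(1-\frac{15\eta}{\xi^*}\Big)W_0,\qquad \Psi_t=f(\theta\Phi_t)-\theta R_t.$$

By (1), $\theta\le\eta/4$ and $\theta W_0\le\eta\xi^*B/4$. We claim that

$$\mathbb E\big[e^{\Psi_t-\Psi_{t-1}}\mid j_1,\dots,j_{t-1}\big]\le1-\frac{\theta V}{T}. \tag{5}$$

Fix $j_1,\dots,j_{t-1}$, and put

$$u=\theta\Phi_{t-1},\qquad \kappa=f'(u)\in(0,1],\qquad q_r=\kappa\theta\phi_r^{t-1}.$$

Then $\sum_rq_r=\min(u,1)$. We use the concavity of $f$, then $Y_t\ge\kappa Y_t$, and then (4). For every channel $i$,

$$\Psi_t-\Psi_{t-1}\ \le\ \kappa\theta(\Phi_t-\Phi_{t-1})-\theta Y_t\ \le\ \kappa\theta(\Phi_t-\Phi_{t-1}-Y_t)\ \le\ Z_{ij_t},$$

where $Z_{ij}=\eta\sum_rq_rg_{ijr}-\kappa\theta w_{ij}$. The left side of (5) is therefore at most $\mathbb E_\sigma[e^Z]$, for any $\sigma\in[0,\xi^*/2]$ that we choose.

Since $\sum_rq_r\le1$, we have $|Z|\le\eta+\theta\le1$, and Cauchy–Schwarz gives $Z^2\le2\eta^2\sum_rq_rg_r^2+2\kappa\theta^2w$. By Lemma 3.1 and (3),

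$$\mathbb E_\sigma[g_r]\le(3\eta-\sigma)B_r/T,\qquad \mathbb E_\sigma[g_r^2]\le2B_r/T.$$

Substituting these bounds into $e^Z\le1+Z+Z^2$ gives

$$\mathbb E_\sigma[e^Z]\ \le\ 1-\eta(\sigma-7\eta)\sum_rq_r\frac{B_r}{T}-\kappa\theta(1-2\theta)\,\mathbb E_\sigma[w]. \tag{6}$$

Both subtracted terms are nonnegative when $\sigma\ge7\eta$, so it suffices to make one of them at least $\theta V/T$.

- **If $u\le1$,** then $\kappa=1$. Take $\sigma=7\eta$. Since $2\theta\le\eta/\xi^*$, Lemma 3.1 shows that the second subtracted term is at least
$$\theta(1-2\theta)\Big(1-\frac{14\eta}{\xi^*}\Big)\frac{W_0}{T}\ge\frac{\theta V}{T}.$$
- **If $u>1$,** then $\sum_rq_r=1$. Take $\sigma=\xi^*/2$, so that $\sigma-7\eta\ge\xi^*/4$ by (2). The first subtracted term is at least
$$\frac{\eta\xi^*B}{4T}\ge\frac{\theta W_0}{T}\ge\frac{\theta V}{T}.$$

This proves (5), and iterating it gives $\mathbb E[e^{\Psi_T}]\le e^{\Psi_0-\theta V}$. We also have $\Psi_T\ge-\theta R_T$ and $\Psi_0\le f(2K)\le\ln(6K)$. Hence

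$$\mathbb E\big[e^{\theta(V-R_T)}\big]\le6K.$$

If $R_T<(1-16\eta/\xi^*)W_0$, then $\theta(V-R_T)>\theta\eta W_0/\xi^*=\eta^2/(4\gamma)\ge3\ln(K/\eta)$. By Markov's inequality, this has probability at most $6K(\eta/K)^3\le6\eta^3$. ∎
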